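# The Price of All-Pairwise Confidence Intervals in Ranking & Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrap ranking-and-selection procedures of Lee and Nelson (2016) select a good system by covering all pairwise differences in performance. We ask how many replications this wastes. Our main result is a Gaussian inequality: for any number of systems, any covariance matrix and any confidence level of at least 90%, the all-pairwise critical value is less than twice the critical value for comparisons with the best. Hence a valid procedure that selects the largest sample mean, and whose scaled sample size has a constant positive limit, saves less than a factor of 4. The constant 4 is best possible.

We then allow arbitrary sequential procedures with error probability $\alpha<1/2$, for normal outputs whose expected maximum is large relative to the standard deviations of their differences. The saving in worst-case expected replications is asymptotically at most $(22+10\sqrt5)/(1-\alpha)$. This constant is best possible when the means are known to lie in the column space of the covariance matrix. Without that knowledge, we give an example with a saving of at least $16/(1-\alpha)$.

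## 1 Introduction

Ranking and selection (R&S) and multiple comparisons have long been used together in stochastic simulation. If every difference between two systems is estimated to within $\delta$, then the apparent best is within $\delta$ of the true best. Lee and Nelson (2016) turned this observation into a general-purpose procedure. It simulates until a bootstrap estimate of simultaneous coverage reaches $1-\alpha$, and it accommodates any dependence induced by common random numbers (CRN).

Their conclusions point out that covering all differences is more than selection requires, so that some replications could be saved. They do not say how many. For independent normal systems with a common variance the answer can be read from tables. With CRN the covariance matrix is arbitrary, and so the question concerns all Gaussian vectors at once.

In this paper we bound the saving. If only the stopping criterion is changed, so that the largest sample mean is still selected and the scaled sample size still has a constant limit, then for $\alpha\le0.1$ the saving is less than 4. This holds for every number of systems and every covariance matrix, and 4 cannot be lowered.

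For normal outputs we also treat procedures that stop, eliminate and select in any way. They save at most an absolute constant factor in replications when $\alpha\le0.1$, and we give an explicit bound in a many-systems limit. They can do better than 4, but only by giving up the largest sample mean, apart from a factor close to 1 that depends on $\alpha$. We do not determine their exact worst-case saving.

The paper is organized as follows. Section 2 gives notation and related work, and Section 3 defines the procedures we compare. The bounds are in Section 4, and Section 5 contains an example. Section 6 concludes. Proofs are in the Appendix.

## 2 Background

There are $k\ge2$ systems with performance measures $\theta=(\theta_1,\dots,\theta_k)$. System $i$ is *good* if $\theta_i\ge\max_j\theta_j-\delta$. We consider the guarantee that Lee and Nelson deliver, namely a good selection with probability at least $1-\alpha$. Eckman and Henderson (2021) discuss how it differs from the weaker indifference-zone guarantee.

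Let $\mathbf Z\sim N(0,\Sigma)$ be the limiting error of the $k$ estimators, scaled by the square root of the sample size. Write $Z_i=\langle t_i,g\rangle$, where $t_i\in\mathbb R^d$ and $g$ is standard normal in $\mathbb R^d$. Define

$$
w=\mathrm E\max_i Z_i,\qquad D=\max_{i,j}|t_i-t_j|,
$$

$$
R=\max_jZ_j-\min_jZ_j,\qquad H_i=\max_jZ_j-Z_i .
$$

Thus $D$ is the largest standard deviation of a difference, and we assume $D>0$. Notice that $\mathrm ER=2w$ and $\mathrm EH_i=w$. The standard normal cdf and density are $\Phi$ and $\phi$, and $z=\Phi^{-1}(1-\alpha)$.

The two critical values of interest are

$$
a=\text{the }(1-\alpha)\text{ quantile of }R,\qquad b=\max_i\{\text{the }(1-\alpha)\text{ quantile of }H_i\}.
$$

Corollaries 2 and 3 of Lee and Nelson (2016) state that their stopping time satisfies $\delta^2N^*\to a^2$ as $\delta\downarrow0$, for means and quantiles under regularity conditions. The constant $b$ belongs to the classical theory of selection and of multiple comparisons with the best (Bechhofer, 1954; Nelson and Matejcik, 1995; Hsu, 1996). Lee and Nelson (2015) use comparisons with the best to speed up the bootstrap procedure. We know of no earlier sharp comparison of $a$ and $b$ for general $\Sigma$.

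The closest lower bound for arbitrary selection rules is due to Maiti, Xu and Jamieson (2026). For fixed designs in linear bandits, they use a Gaussian prior to show that the expected shortfall of any rule is at least $0.207$ times the Gaussian width, which is our $w$. Our proof of Theorem 2(b) follows their idea. It replaces a triangle inequality by an exact calculation and allows stopping times. This raises the constant to

$$
c_*=\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}\approx0.3003,\qquad\text{for which}\quad \frac4{c_*^2}=22+10\sqrt5\approx44.4 .
$$

Theorem 3(a) shows that $c_*$ is optimal for good selection in the linear model. Joo (2025) studies minimax-regret rules for correlated normal estimates.

## 3 Procedures

For the results on arbitrary sequential procedures, the replications $\mathbf X_1,\mathbf X_2,\dots$ are i.i.d. $N(\theta,\Sigma)$ with $\Sigma$ known. A lower bound in this setting applies also to procedures that must handle other distributions.

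A *procedure* consists of a stopping time $N$ and a selection $M$ based on $\mathbf X_1,\dots,\mathbf X_N$. Both may be randomized. An eliminating procedure is a special case that ignores some coordinates. We count replications, not the outputs of individual systems.

A procedure is *valid* if $M$ is good with probability at least $1-\alpha$ for every $\theta$. The best achievable counterpart of $a^2$ is

$$
V=\liminf_{\delta\downarrow0}\ \delta^2\inf_{\text{valid procedures}}\ \sup_\theta\mathrm E_\theta N .
$$

Let $V_0$ be the same quantity when $M$ must have the largest sample mean at time $N$. Let $V_{\rm lin}$ be the same quantity when $\theta$ is known to lie in the column space of $\Sigma$, that is, $\theta_i=\langle t_i,\mu\rangle$ for an unknown $\mu$. Clearly $V_{\rm lin}\le V\le V_0$.

Our example uses the following procedure. Its quadratic penalty is in the spirit of Q-aggregation (Dai, Rigollet and Zhang, 2012).

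**Portfolio screening procedure**

1. Obtain $n$ replications, with sample mean vector $\bar{\mathbf X}$.
2. Find a probability vector $p$, with at most $d+1$ nonzero entries, that maximizes $\sqrt n\,p^\top\bar{\mathbf X}-\tfrac12\sqrt d\,p^\top\Sigma p$ over all probability vectors.
3. Obtain $n'$ new replications of the systems with $p_i>0$, and select the one with the largest new sample mean.

A sparse maximizer always exists. Indeed, once $\sum_ip_it_i$ is fixed, Step 2 is a linear program with $d+1$ equality constraints.

## 4 Analysis

We begin with the inequality between the critical values. It involves no limit and no condition on $\Sigma$ beyond $D>0$.

**Theorem 1.** *Let $0<\alpha\le0.1$.*

*(a) For every $k$ and $\Sigma$,*

$$
a\le2b-\kappa D,\qquad\text{where}\quad \kappa=1-\sqrt{11/18}-\frac{\phi(z)}{1-\alpha}>0.02 .
$$

*(b) There are constants $C_1,C_2>0$, depending only on $\alpha$, such that for every $k\ge2$*

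$$
2-\frac{C_2}{\sqrt{\log k}}\ \le\ \sup_\Sigma\frac ab\ \le\ 2-\frac{C_1}{\sqrt{\log k}} .
$$

*The lower bound already holds for $\Sigma=\mathbf I$.*

**Proof** See Appendix A.2. □

**Remark.** The Bonferroni inequality bounds $a$ by twice the value of $b$ at level $\alpha/2$. The point of Theorem 1 is that the same $\alpha$ appears on both sides, which makes the constant sharp. Some restriction on $\alpha$ is necessary: for $k=2$, the ratio $a/b=\Phi^{-1}(1-\alpha/2)/z$ is unbounded as $\alpha\uparrow1/2$.

The next result applies to procedures with the same form as that of Lee and Nelson. It does not require normal outputs.

**Corollary 1.** *Let $\alpha\le0.1$. Let the outputs be $\theta$ plus i.i.d. noise vectors from a fixed distribution with mean zero and covariance $\Sigma$. Suppose that a procedure selects the largest sample mean and that, along every family $\theta=\theta(\delta)$ with $\delta\downarrow0$,*

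- *$\delta^2N$ converges in probability to the same constant $c>0$; and*
- *the probability of good selection has lower limit at least $1-\alpha$.*

*Then $c\ge b^2>a^2/4$. The value $c=b^2$ is attained by $N=\lceil b^2/\delta^2\rceil$.*

**Proof** See Appendix A.3. □

We next remove the restriction on the stopping rule, and then the restriction on the selection. We use the many-systems regime $w/D\to\infty$. It includes independent systems with a common variance as $k\to\infty$, as well as the strongly dependent example in Section 5.

**Theorem 2.** *Let the outputs be normal, and fix $\alpha\in(0,1/2)$. Along any sequence of covariance matrices with $w/D\to\infty$, we have $a\sim2w$ and $b\sim w$. Further:*

*(a)* $\displaystyle\quad \frac4{1-\alpha}-o(1)\le\frac{a^2}{V_0}\le\frac4{1-2\alpha}+o(1)$.

*(b)* $\displaystyle\quad \frac{a^2}V\le\frac{a^2}{V_{\rm lin}}\le\frac{22+10\sqrt5}{1-\alpha}+o(1)$.

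**Proof** See Appendix A.4. □

The factor $1/(1-\alpha)$ has a simple source. A very accurate procedure can reduce its expected cost by guessing with probability close to $\alpha$.

**Corollary 2.** *For normal outputs there is an absolute constant $C$ such that $a^2\le CV$ for all $k$, all $\Sigma$ and all $\alpha\le0.1$.*

**Proof** See Appendix A.5. □

## 5 Illustration

For ten independent systems with unit variance and $\alpha=0.05$, standard tables give $a=4.47$ and $b=3.42$. The saving $a^2/b^2$ is about $1.7$, and by Theorem 1 it approaches 4 slowly as $k$ grows.

Larger savings are possible when a few common factors drive very many systems. Let $t_1,\dots,t_k$ be unit vectors in $\mathbb R^d$ such that every unit vector is within $1/d$ of one of them. Let $\Sigma_d$ be their Gram matrix. Then $D\le2$ and $w\sim\sqrt d$, so Theorem 2 applies and $a^2\sim4d$.

**Theorem 3.** *Let the outputs be normal with covariance $\Sigma_d$, fix $\alpha\in(0,1/2)$, and let $d\to\infty$.*

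*(a) $a^2/V_{\rm lin}\to(22+10\sqrt5)/(1-\alpha)$.*

*(b) $\liminf a^2/V\ge16/(1-\alpha)$. This remains true for the positive definite matrices $\Sigma_d+k^{-2}\mathbf I$.*

**Proof** See Appendix A.6. □

Part (b) is obtained by portfolio screening. Together with Theorem 2(a), it shows that for $\alpha\le0.1$ no stopping rule makes selection of the largest sample mean asymptotically optimal in this example.

## 6 Conclusions

At the usual confidence levels, all-pairwise intervals cost less than four times as many replications as the best procedure of the same form, whatever dependence CRN induces. Four is the exact worst case.

For normal outputs, redesigning the whole procedure still saves only a constant factor in replications. In the many-systems regime, the largest such factor lies between $16/(1-\alpha)$ and $(22+10\sqrt5)/(1-\alpha)$, and it equals the latter for linear means. Its value for unrestricted means remains open. Our bounds leave room for elimination to reduce the number of systems simulated in each replication.

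## References

Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics 25*, 16–39.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae 30*, 207–216.

Dai, D., P. Rigollet, and T. Zhang (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics 40*, 1878–1905.

Eckman, D. J. and S. G. Henderson (2021). Fixed-confidence, fixed-tolerance guarantees for ranking-and-selection procedures. *ACM Transactions on Modeling and Computer Simulation 31*(2).

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica 53*, 281–301.

Hsu, J. C. (1996). *Multiple Comparisons: Theory and Methods*. London: Chapman & Hall.

Joo, J. (2025). Selecting the best arm in one-shot multi-arm RCTs: The asymptotic minimax-regret decision framework for the best-population selection problem. arXiv:2509.03796.

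Kaufmann, E., O. Cappé, and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research 17*, 1–42.

Lee, S. and B. L. Nelson (2015). Computational improvements in bootstrap ranking & selection procedures via multiple comparison with the best. In *Proceedings of the 2015 Winter Simulation Conference*.

Lee, S. and B. L. Nelson (2016). General-purpose ranking & selection for computer simulation. *IIE Transactions*. DOI: 10.1080/0740817X.2015.1125043.

Maiti, A., Y. Xu, and K. Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

Nelson, B. L. and F. J. Matejcik (1995). Using common random numbers for indifference-zone selection and multiple comparisons in simulation. *Management Science 41*, 1935–1945.

Valettas, P. (2019). On the tightness of Gaussian concentration for convex functions. *Journal d'Analyse Mathématique 139*, 341–367.

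## A Appendix

### A.1 Auxiliary Results

Let $\gamma$ be the standard normal distribution on $\mathbb R^d$. We use three standard facts.

- **Ehrhard (1983).** For nonempty convex sets $A,B$ and $0<\lambda<1$,
$$\Phi^{-1}(\gamma(\lambda A+(1-\lambda)B))\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).$$
- **Isoperimetry (Borell, 1975).** If $\gamma(A)\ge\Phi(x)$, then the $r$-neighborhood of $A$ has measure at least $\Phi(x+r)$.
- **Hermite expansion.** If $f$ is $L$-Lipschitz with degree-$n$ components $f_n$, then $\mathrm{Var}f=\sum_{n\ge1}\|f_n\|^2$ and $\sum_nn\|f_n\|^2=\mathrm E|\nabla f|^2\le L^2$. Hence $\mathrm{Var}f\le L^2$. If $f$ is even, then $f_1=0$ and $\mathrm{Var}f\le L^2/2$.

The functions $R$ and $H_i$ are convex and $D$-Lipschitz in $g$. Chebyshev's inequality therefore gives, for fixed $\alpha$,

$$
a=2w+O(D),\qquad b=w+O(D). \tag{A.1}
$$

Theorem 1 rests on the following lemma. The convex rearrangement in the first step of its proof is known; see Valettas (2019).

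**Lemma A.1.** *Let $f$ be convex and 1-Lipschitz, let $z\ge1$, and let $q$ be the $\Phi(z)$ quantile of $f(g)$. Put $r=\phi(z)/\Phi(z)$.*

*(a) If $\mathrm E[Uf(g)]\ge1/2$ for some standard normal variable $U$ on the same probability space, then $q\ge\mathrm Ef+(z-r)/2$.*

*(b) If $f$ is even, then $q\le\mathrm Ef+z-1+\sqrt{11/18}$.*

**Proof** *Step 1: a representation.* Let $\psi(x)$ be the $\Phi(x)$ quantile of $f(g)$, and let $W$ be standard normal. Then $\psi(W)$ has the law of $f(g)$, and $q=\psi(z)$.

Applied to the sublevel sets of $f$, Ehrhard's inequality shows that $\psi$ is convex, and isoperimetry shows that $\psi$ is 1-Lipschitz. Since $\psi$ is also nondecreasing, its right derivative can be written as $\psi'(x)=\Pr\{S\le x\}$. Here $S$ is a random variable in $[-\infty,\infty]$, which we take independent of $W$.

Gaussian integration by parts gives

$$
m_1:=\mathrm E[W\psi(W)]=1-\mathrm E\Phi(S),\qquad m_2:=\mathrm E[(W^2-1)\psi(W)]=\mathrm E\phi(S).
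$$

Also $q-\mathrm Ef=\mathrm E\int_W^z\psi'(x)\,dx=\mathrm EG(S)$, where

$$
G(s)=\begin{cases}z-s\Phi(s)-\phi(s),&s\le z,\\ -\mathrm E(W-s)^+,&s\ge z,\end{cases}
$$

with $G(-\infty)=z$ and $G(\infty)=0$.

*Step 2: bounds on $G$.* We claim that for all $s$,

$$
z-(z+r)\Phi(s)\ \le\ G(s)\ \le\ z-\Phi(s)+\phi(s)/3. \tag{A.2}
$$

The function $s+\phi(s)/\Phi(s)$ has derivative $\mathrm{Var}(W\mid W\le s)>0$. This proves the left inequality for $s\le z$. It extends to $s\ge z$ because $G$ increases there while the left side decreases.

For $s\ge z$, the right inequality follows from $G(s)\le0\le z-1$. For $s\le z$, it says that $(1-s)\Phi(s)\le\frac43\phi(s)$, which is obvious if $s\ge1$. For $s<1$, the function $\frac43\phi(s)/(1-s)-\Phi(s)$ vanishes at $-\infty$ and has derivative

$$
\frac{\phi(s)(1+s)^2}{3(1-s)^2}\ge0 .
$$

This proves (A.2).

*Step 3: conclusion.* Taking expectations in (A.2),

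$$
z-(z+r)(1-m_1)\ \le\ q-\mathrm Ef\ \le\ z-1+m_1+m_2/3 .
$$

Among all couplings of two given distributions, the monotone coupling maximizes the expected product. Hence $m_1\ge\mathrm E[Uf(g)]\ge1/2$ in case (a), and (a) follows.

In case (b), Bessel's inequality for $\psi(W)$ gives $m_1^2+m_2^2/2\le\mathrm{Var}f\le1/2$. By the Cauchy–Schwarz inequality,

$$
m_1+m_2/3\le\sqrt{1+2/9}\,\sqrt{1/2}=\sqrt{11/18}. \qquad\square
$$

### A.2 Proof of Theorem 1

Part (a): By scaling we may take $D=1$. Since $\alpha\le0.1$, we have $z>1$. The range $R$ is even in $g$, so Lemma A.1(b) gives

$$
a\le2w+z-1+\sqrt{11/18}. \tag{A.3}
$$

Choose $i,j$ with $|t_i-t_j|=1$, and put $U=Z_j-Z_i$. Then $U$ is standard normal and $H_i-H_j=U$. Therefore

$$
\mathrm E[UH_i]+\mathrm E[(-U)H_j]=1,
$$

and one of the two terms is at least $1/2$. Lemma A.1(a) gives

$$
b\ge w+(z-r)/2. \tag{A.4}
$$

Combining (A.3) and (A.4) yields $2b-a\ge1-\sqrt{11/18}-r=\kappa$. Finally, $1-\sqrt{11/18}>0.218$, while $r$ decreases in $z$ and is less than $0.196$ at $\alpha=0.1$.

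Part (b): We have $w=\mathrm E\max_j(Z_j-Z_1)\le D\sqrt{2\log k}$. Thus $b=O(D\sqrt{\log k})$ by (A.1). Since $2-a/b\ge\kappa D/b$, the upper bound follows.

For $\Sigma=\mathbf I$, (A.1) gives $2b-a=O(1)$. By (A.4) we have $b\ge w$, and $w$ is at least a constant multiple of $\sqrt{\log k}$. This proves the lower bound. □

### A.3 Proof of Corollary 1

Fix $i$ and $\varepsilon>0$. Take $\theta_i=(1+\varepsilon)\delta$ and all other means zero, so that only $i$ is good.

Let $\bar e_j$ be the average noise of system $j$ at time $N$. Since $\delta^2N\to c$, the random-index central limit theorem gives $\sqrt N\,\bar{\mathbf e}\Rightarrow\mathbf Z$. Selecting $i$ requires $\max_j\bar e_j-\bar e_i\le(1+\varepsilon)\delta$. Hence

$$
1-\alpha\le\Pr\{H_i\le(1+\varepsilon)\sqrt c\}.
$$

Letting $\varepsilon\downarrow0$ and maximizing over $i$ gives $\sqrt c\ge b$, and $b>a/2$ by Theorem 1.

Conversely, if $i$ is a best system, a bad selection implies $\max_j\bar e_j-\bar e_i>\delta$. With $N=\lceil b^2/\delta^2\rceil$, this event has limiting probability $\Pr\{H_i>b\}\le\alpha$, because $H_i$ has no atom at $b>0$. □

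### A.4 Proof of Theorem 2

The statements about $a$ and $b$ follow from (A.1). Write $X_{im}=\theta_i+\langle t_i,g_m\rangle$, with $g_1,g_2,\dots$ i.i.d. standard normal vectors.

*Guessing.* Suppose that a procedure uses at most $n$ replications and errs with probability at most $\varepsilon<\alpha$. Run it with probability $1-\alpha+\varepsilon$, and otherwise select the largest output of one replication. The result is valid and has expected cost at most $(1-\alpha+\varepsilon)n+1$.

Part (a): Apply guessing to the fixed-sample procedure whose critical value is $b$ at level $\varepsilon$. This critical value is also asymptotic to $w$, so $V_0\le(1-\alpha+o(1))w^2$.

For the lower bound on $V_0$, fix $\varepsilon\in(0,1/4)$, and let $i,j$ satisfy $|t_i-t_j|=D$. Take $\theta_i=(1+\varepsilon)\delta$ and all other means zero. Put

$$
n_0=\lceil\varepsilon^2D^2/\delta^2\rceil,\qquad n_1=\lfloor(1-4\varepsilon)^2w^2/\delta^2\rfloor .
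$$

First consider stopping by time $n_0$. Let $\theta'_l=\theta_l+3\delta\langle t_l,t_j-t_i\rangle/D^2$. Then $\theta'_j-\theta'_i>\delta$, so $i$ is not good under $\theta'$. Passing from $\theta$ to $\theta'$ shifts each $g_m$ by a vector of length $3\delta/D$. For small $\delta$, the two laws of the first $n_0$ replications are therefore within $2\varepsilon$ in total variation. Hence

$$
\Pr_\theta\{N\le n_0,\ M=i\}\le\alpha+2\varepsilon .
$$

Next consider times between $n_0$ and $n_1$. Let $f(x)=\max_l\langle t_l-t_i,x\rangle$ and $B_n=g_1+\dots+g_n$. System $i$ leads at time $n$ only if $f(B_n)\le(1+\varepsilon)\delta n$.

Cover the integers in $[n_0,n_1]$ by $O(\log(w/D))$ blocks $[m,(1+\varepsilon)m]$ with integer $m\le n_1$. The implied constant depends only on $\varepsilon$. If $J$ attains the maximum in $f(B_m)$, then

$$
f(B_n)\ge f(B_m)+\langle t_J-t_i,B_n-B_m\rangle .
$$

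The first term has mean $w\sqrt m$ and variance at most $mD^2$. Given $B_m$, the second is a centered random walk with variance at most $mD^2$ over the block. By the Chebyshev and Kolmogorov inequalities, except with probability $8D^2/(\varepsilon w)^2$, every $n$ in the block satisfies

$$
f(B_n)\ge(1-\varepsilon)w\sqrt m\ge\frac{1-\varepsilon}{1-4\varepsilon}\,\delta m>(1+\varepsilon)^2\delta m\ge(1+\varepsilon)\delta n .
$$

Summing over the blocks, system $i$ leads at some time in $[n_0,n_1]$ with probability $o(1)$.

Validity requires $\Pr_\theta\{M=i\}\ge1-\alpha$, so $\Pr_\theta\{N>n_1\}\ge1-2\alpha-2\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, $V_0\ge(1-2\alpha-o(1))w^2$.

Part (b): Let $\rho=(\sqrt5-1)/2$ and $s=\sqrt\rho$. Then $\rho^2=s^2/(1+s^2)$ and $s(1-\rho)=c_*$. Fix $\varepsilon\in(0,1)$, and put $n=\lfloor(1-\varepsilon)^2c_*^2w^2/\delta^2\rfloor$.

Use the prior $\theta_i=\langle t_i,\mu\rangle/\sqrt n$ with $\mu\sim N(0,s^2\mathbf I)$. It is supported on the column space of $\Sigma$. The first $n$ replications are functions of the vectors $\mu/\sqrt n+g_m$, $m\le n$. Conditioning on these vectors, we can write

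$$
\mu=s\rho\,\xi+\rho\,\eta .
$$

Here $\xi=(\mu+n^{-1/2}\sum_{m\le n}g_m)/\sqrt{1+s^2}$ and $\eta$ are standard normal, and $\eta$ is independent of those vectors and of the procedure's randomization.

Let $M'=M$ if $N\le n$, and $M'=1$ otherwise. Then $M'$ is independent of $\eta$. With $h(x)=\max_i\langle t_i-t_1,x\rangle$,

$$
\sqrt n\,(\max_i\theta_i-\theta_{M'})\ \ge\ Q:=h(\mu)-s\rho\,h(\xi)-\rho\langle t_{M'}-t_1,\eta\rangle .
$$

The mean of $Q$ is $sw-s\rho w=c_*w$. Its standard deviation is at most $(s+s\rho+\rho)D<2D$.

A good selection by time $n$ requires $Q\le\delta\sqrt n\le(1-\varepsilon)c_*w$. By Chebyshev's inequality this has probability at most $4D^2/(\varepsilon c_*w)^2$. Validity then bounds the prior probability of $N>n$ from below, and we obtain

$$
V_{\rm lin}\ge(1-\varepsilon)^2c_*^2w^2\Big(1-\alpha-\frac{4D^2}{(\varepsilon c_*w)^2}\Big). \tag{A.5}
$$

Let $w/D\to\infty$ and then $\varepsilon\downarrow0$. □

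### A.5 Proof of Corollary 2

Let $|t_i-t_j|=D$, and consider

$$
\theta^\pm_l=u_l\pm2\delta\langle t_l,t_i-t_j\rangle/D^2 ,
$$

where $u_i=u_j=0$ and the other $u_l$ are very negative. The only good system is $i$ under $\theta^+$ and $j$ under $\theta^-$. The Kullback–Leibler divergence per replication is $8\delta^2/D^2$.

Wald's identity and the data-processing inequality (as in Kaufmann et al., 2016, Lemma 1) give

$$
\frac{8\delta^2}{D^2}\,\mathrm E_{\theta^+}N\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge0.4z^2,
$$

where we used $\alpha\le e^{-z^2/2}/2$. Thus $z^2D^2\le20V$.

If $w\le20D$, this also bounds $w^2$ by a constant multiple of $V$. If $w>20D$, then (A.5) with $\varepsilon=1/2$ gives $w^2\le100V$. Finally, $a\le2w+zD$ by (A.3). □

### A.6 Proof of Theorem 3

In both parts we construct procedures whose error probability tends to zero uniformly in $\theta$ and $\delta$. Guessing, as in Appendix A.4, then supplies the factor $1-\alpha$. Let $t_*$ be the vector of a best system, and $\theta_*$ its mean.

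Part (a): Take $n$ replications and select the largest sample mean. Write $\theta_i=\langle t_i,\mu\rangle/\sqrt n$, where we may assume $\mu\ne0$. Then $\sqrt n\bar X_i=\langle t_i,Y\rangle$ with $Y=\mu+g$. The vectors $t_M$ and $t_*$ are within $1/d$ of $Y/|Y|$ and $\mu/|\mu|$, respectively.

Put $L=\sqrt n(\theta_*-\theta_M)$ and $x=|\mu|/\sqrt d$. With probability tending to one, uniformly in $\mu$, we have

$$
\big||g|^2/d-1\big|\le d^{-1/4}\qquad\text{and}\qquad|\langle g,\mu\rangle|\le d^{1/4}|\mu| .
$$

On this event, uniformly for $x\le20$,

$$
\frac L{\sqrt d}\le\frac{|\mu|-\langle Y,\mu\rangle/|Y|+|\mu|/d}{\sqrt d}=x-\frac{x^2}{\sqrt{1+x^2}}+o(1).
$$

With $y=x/\sqrt{1+x^2}$, the function on the right has derivative $(1-y)(1-y-y^2)$ in $x$. Its maximum is at $y=\rho$ and equals $c_*$.

For $x>20$, the inequality $\langle t_*-t_M,Y\rangle\le0$ gives

$$
L\le\langle t_M-t_*,g\rangle\le\Big(\frac2d+\frac{2|g|}{|\mu|}\Big)|g|\le(0.1+o(1))\sqrt d .
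$$

Thus $n=\lceil(1+\varepsilon)c_*^2d/\delta^2\rceil$ suffices for any fixed $\varepsilon>0$, and $V_{\rm lin}\le(1-\alpha+o(1))c_*^2d$. Theorem 2(b) gives the matching bound.

Part (b): Use portfolio screening, and write $\sqrt n\bar X_i=\sqrt n\theta_i+\langle t_i,g\rangle$, now with arbitrary $\theta$. Put $\tau=\sum_ip_it_i$. The directional derivative of the objective in Step 2 toward the best system is nonpositive. Therefore

$$
\begin{aligned}
\sqrt n\,(\theta_*-p^\top\theta)&\le\langle\tau-t_*,g\rangle+\sqrt d\,\langle t_*-\tau,\tau\rangle\\
&=\langle\tau,g+\sqrt d\,t_*\rangle-\sqrt d\,|\tau|^2-\langle t_*,g\rangle\\
&\le\frac{|g+\sqrt d\,t_*|^2}{4\sqrt d}-\langle t_*,g\rangle\\
&=\frac{|g|^2+d}{4\sqrt d}-\frac{\langle t_*,g\rangle}2 .
\end{aligned}
$$

The last expression is $\sqrt d/2+O_p(1)$, and its law does not depend on $\theta$.

Fix $\varepsilon\in(0,1/2)$ and take $n=\lceil d/(4(1-2\varepsilon)^2\delta^2)\rceil$. With probability tending to one, $\theta_*-p^\top\theta\le(1-\varepsilon)\delta$. Some retained system is then within $(1-\varepsilon)\delta$ of the best.

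Take $n'=\lceil16\log d/(\varepsilon\delta)^2\rceil$. At most $d+1$ systems are retained, and their differences have variance at most 4. Step 3 therefore loses more than a further $\varepsilon\delta$ with probability at most $d\exp(-n'\varepsilon^2\delta^2/8)\le1/d$. Since $\log d=o(d)$ and $\varepsilon$ is arbitrary, $V\le(1-\alpha+o(1))d/4$. Combined with $a^2\sim4d$, this proves the claim for $\Sigma_d$.

For $\Sigma_d+k^{-2}\mathbf I$, run the same procedure, keeping $\Sigma_d$ in the penalty. The bound on $\sqrt n(\theta_*-p^\top\theta)$ changes by at most $1/k$ times the range of $k$ independent standard normal variables, which is $o_p(1)$. The values of $w$ and $D$, and the variances in Step 3, change by $o(1)$. The conclusion is unchanged. □
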